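\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\ME}{\operatorname{ME}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}

\title{An exponential moment can replace log-concavity in the compound binomial maximum entropy theorem for fixed $p$ and large $n$, and no weaker moment can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
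The compound binomial distribution with parameters $n$ and $p$ is known to maximise entropy among random sums whose number of terms has mean $np$ and is a sum of $n$ negatively related indicators, provided that this compound distribution is log-concave. We show that, for fixed $0<p<1$ and all large $n$, log-concavity can be dropped: it is enough that the summands, which are non-negative, integer-valued and non-constant, have a finite exponential moment. We construct examples showing that no weaker moment condition suffices. For bounded summands we need only that $np$ is large and $p$ is bounded away from $1$, and this gives a compound Poisson maximum entropy theorem for large means. That conclusion can fail at every mean for unbounded summands with an exponential moment. Our proofs use an exact criterion based on the binomial Stein equation. We show that the convex ordering used in earlier work does not imply these results.

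\vspace{12pt}

\section{Introduction and main results}

Let $\xi,\xi_1,\xi_2,\ldots$ be independent and identically distributed random variables with values in $\{0,1,\ldots\}$, and put $S_k=\xi_1+\cdots+\xi_k$. We assume throughout that $\xi$ is non-constant and has finite variance. We write $Q$ for its mass function, $m$ for its mean, and $M(t)=\E e^{t\xi}$. Our subject is the entropy
\[
H(S_W)=-\sum_x\P(S_W=x)\log\P(S_W=x)
\]
of a random sum, where the number of terms $W$ is always taken to be independent of the $\xi_i$.

Indicators $X_1,\ldots,X_n$ are negatively related if
\begin{equation}\label{eq:NR}
\Cov\big(X_i,f(X_l:l\neq i)\big)\leq0
\end{equation}
for every $i$ and every increasing $f$. (Here and below, increasing means non-decreasing.) Given $n\geq2$ and $0<p<1$, we put $q=1-p$ and $\mu=np$, and let $Z\sim\Bin(n,p)$. We say that the maximum entropy property $\ME(n,p)$ holds if
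\[
H(S_W)\leq H(S_Z)
\]
whenever $W$ is a sum of $n$ negatively related indicators and $\E W=\mu$. The individual indicators need not have equal means.

Daly \cite{d26} recently showed that $H(W)\leq H(Z)$ for all such $W$. His Theorem 10 extends this to random sums, and gives $\ME(n,p)$ when $S_Z$ has a log-concave mass function. Some hypothesis is needed here: an example of Chi, reported in Section 2 of \cite{jkm13}, shows that $\ME(2,0.005)$ fails when $\xi$ is uniform on $\{1,2\}$. However, log-concavity excludes very simple summands. If $\xi$ is uniform on $\{2,3\}$, for instance, then $S_Z$ is not log-concave for any $n$ or $p$, since it omits the value $1$.

We ask how far this hypothesis can be weakened. Our main result is that, when the mean is large, no assumption on the shape of $Q$ is needed.

\begin{theorem}\label{thm:Main}
Let $0<\varepsilon\leq1/2$, and suppose that either
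\begin{itemize}
\item[(A)] $M(t)<\infty$ for some $t>0$, and $\varepsilon\leq p\leq1-\varepsilon$; or
\item[(B)] $\xi$ is bounded, and $0<p\leq1-\varepsilon$.
\end{itemize}
There are $\mu_0,c>0$, depending only on $Q$ and $\varepsilon$, such that $\ME(n,p)$ holds whenever $np\geq\mu_0$. More precisely, if $W$ is a sum of $n$ negatively related indicators with $\E W=np\geq\mu_0$, then
\begin{equation}\label{eq:Main}
H(S_Z)-H(S_W)\geq D(S_W\|S_Z)+\frac{c}{n}\left(\Var Z-\Var W\right)\,,
\end{equation}
where $D$ denotes relative entropy. Both terms on the right are non-negative.
\end{theorem}

Our second result sets limits to further improvement.

\begin{theorem}\label{thm:Sharp}
\leavevmode
\begin{itemize}
\item[(a)] Let $h\geq0$ satisfy $\liminf_{x\to\infty}h(x)/x=0$, where $x$ runs over the integers. There is a $\xi$ with $\E e^{h(\xi)}<\infty$ such that, for every $p\in(0,1)$, $\ME(n,p)$ fails for infinitely many $n$.
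\item[(b)] Suppose that $Q(x)\geq e^{-\beta\sqrt{x}}$ for some $\beta$ and all $x\geq1$. Then, for every $p\in(0,1)$, $\ME(n,p)$ fails for all large $n$.
\item[(c)] Suppose that there is a $\tau\geq0$ with $M(\tau)<\infty$ and $M(t)=\infty$ for all $t>\tau$. Then, for every $\mu>0$, $\ME(n,\mu/n)$ fails for all large $n$.
\item[(d)] If $\xi$ is uniform on $\{1,3\}$, then $\ME(n,1-\frac1{2n})$ fails for all large $n$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:Main} and \ref{thm:Sharp}(a) together identify the optimal moment condition. For fixed $p$, the assumption $\E e^{h(\xi)}<\infty$ guarantees $\ME(n,p)$ for all large $n$ if and only if $\liminf h(x)/x>0$. Part (b) shows that failure also occurs for ordinary heavy tails, such as power laws with finite variance. Part (c) applies to $Q(x)\propto x^{-2}2^{-x}$, $x\geq1$, so the lower bound on $p$ in (A) cannot be removed. By part (d), neither can the upper bound in (A) or (B).

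Both theorems rest on the study of one sequence. Let $\nu$ be the mass function of $S_Z$, and define
\begin{equation}\label{eq:gDef}
\psi(k)=-\E\log\nu(S_k)\quad\text{and}\quad g(k)=\frac{\E[\psi(Z)|Z\geq k]-\E\psi(Z)}{\E[Z|Z\geq k]-\mu}\,,
\end{equation}
for $0\leq k\leq n$ and $1\leq k\leq n$, respectively. For $W$ with values in $\{0,\ldots,n\}$ and mean $\mu$, we follow \cite{d16,d26} in defining $W^\star$ and $W^+$ by
\[
\P(W^\star=k)=\frac{k\P(W=k)}{np}\quad\text{and}\quad\P(W^+=k)=\frac{(n+1-k)\P(W=k-1)}{nq}\,,
\]
for $1\leq k\leq n$. The general theorem of \cite{d26} concerns those $W$ for which $W^\star\st W^+$, meaning that $\E f(W^\star)\leq\E f(W^+)$ for all increasing $f$. For this class we have an exact criterion, valid for every $n$ and $p$.

\begin{theorem}\label{thm:Criterion}
The inequality $H(S_W)\leq H(S_Z)$ holds for all $W$ on $\{0,\ldots,n\}$ with mean $\mu$ and $W^\star\st W^+$ if and only if $g$ is increasing. Every such $W$ is distributed as a sum of $n$ exchangeable, negatively related indicators. In particular, $\ME(n,p)$ fails if $g$ is not increasing.
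\end{theorem}

We prove these three theorems in Section \ref{sec:Proofs}. In Section \ref{sec:Conc} we deduce their compound Poisson counterparts, and explain why Theorem \ref{thm:Main} needs a different argument from that of \cite{d26}.

\begin{remark}
Maximum entropy properties of compound distributions were established by Johnson, Kontoyiannis and Madiman \cite{jkm13}, assuming that both $Q$ and the compound distribution are log-concave. In the Poisson case they note that the second assumption can be weakened to an averaged form, with $Q$ still log-concave. They also ask for necessary and sufficient conditions within a suitable class, and Theorem \ref{thm:Criterion} gives one answer in the binomial case. Yu \cite{y09} removed the assumption on $Q$ by using the convex order, and Daly \cite{d16,d26} extended Yu's results from ultra-log-concave to negatively related $W$. All three of these papers require the compound distribution to be log-concave.

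One special case of $\ME(n,p)$ in Theorem \ref{thm:Main} follows from this earlier work. If $p$ is fixed and $\xi$ has largest value $r\geq2$ with $Q(1)Q(r-1)>0$, then $S_Z$ is log-concave for large $n$ by a theorem of Odlyzko and Richmond \cite{or85}. In general, however, the convex ordering between $W$ and $Z$ does not imply the entropy inequality, even for large $n$: see Theorem \ref{thm:Convex}.
\hfill $\square$
\end{remark}

\section{Proofs of main results}\label{sec:Proofs}

We prove Theorem \ref{thm:Criterion} first, followed by Theorems \ref{thm:Main} and \ref{thm:Sharp}.

Dividing $\xi$ by a constant changes no entropy, so we assume that its support has greatest common divisor $1$. We write $b_k=\P(Z=k)$, $\Delta f(k)=f(k+1)-f(k)$ and $\rho=q\delta_0+pQ$, so that $\nu$ is the convolution power $\rho^{*n}$. The letters $c$ and $C$ denote positive constants which may change from line to line, and $a\asymp b$ means that $cb\leq a\leq Cb$.

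As in \cite{jkm13,y09}, we separate a relative entropy from the quantity of interest. By the definition of $\psi$ we have $H(S_Z)=\E\psi(Z)$ and
\begin{equation}\label{eq:Basic}
H(S_Z)-H(S_W)=\E\psi(Z)-\E\psi(W)+D(S_W\|S_Z)\,.
\end{equation}
All these terms are finite, because
\begin{equation}\label{eq:Pointwise}
0\leq-\log\nu(S_k)\leq-\log b_k-\sum_{i=1}^k\log Q(\xi_i)
\end{equation}
and $\E(\log Q(\xi))^2<\infty$. (For the latter, split the sum according to whether $Q(x)\geq(x+2)^{-4}$.) Since $b_k\geq(\mu/k)^kq^n$ and $-n\log q\leq\mu/q$, we also have
\begin{equation}\label{eq:Crude}
0\leq\psi(k)\leq\|\log\nu(S_k)\|_2\leq C(\mu+k)^2
\end{equation}
as long as $q$ and $\mu$ are bounded away from zero.

\subsection{Proof of Theorem \ref{thm:Criterion}}

For any function $\chi$ on $\{0,\ldots,n\}$, let $g_\chi$ be defined as $g$ is in \eqref{eq:gDef}, with $\chi$ in place of $\psi$. Since $\E[Z-\mu;Z\geq k]=qkb_k=p(n-k+1)b_{k-1}$, this is the solution of the binomial Stein equation of Ehm \cite{e91}:
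\begin{equation}\label{eq:Stein}
p(n-k)g_\chi(k+1)-qkg_\chi(k)=\E\chi(Z)-\chi(k)\,,\qquad k=0,\ldots,n\,,
\end{equation}
where terms with a zero coefficient are omitted. Such equations were combined with stochastic orderings in \cite{dlu12}.

We will use two expressions for $\Delta g$. For $1\leq j\leq n-1$, put $A_j=\E(Z-j)_+$ and $B_j=\E(j-Z)_+$. Let $V_j$ have mass proportional to $A_jb_k$ at each $k<j$ and to $B_jb_k$ at each $k>j$, with no mass at $j$. Its law is a mixture of the laws of $(Z|Z<j)$ and $(Z|Z>j)$, and $\E V_j=j$. Define also
\begin{align*}
R_j&=\frac{\E[\psi(Z)-\psi(j);Z>j]}{A_j}=\sum_{k=j}^{n-1}\frac{\P(Z>k)}{A_j}\Delta\psi(k)\,,\\
L_j&=\frac{\E[\psi(j)-\psi(Z);Z<j]}{B_j}=\sum_{k=0}^{j-1}\frac{\P(Z\leq k)}{B_j}\Delta\psi(k)\,.
\end{align*}
The weights in each sum add to $1$, so these are average slopes of $\psi$ to the right and left of $j$.

\begin{lemma}\label{lem:Increment}
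For $1\leq j\leq n-1$,
\begin{equation}\label{eq:Increment}
\Delta g(j)=\frac{\E\psi(V_j)-\psi(j)}{\Var V_j}=u_j(R_j-L_j)\,,\quad\text{where}\quad u_j=\frac{A_jB_j}{pq\,j(n-j)b_j}\,.
\end{equation}
Moreover, $\Var V_j\geq npq$, and $u_j\geq|j-\mu|/(j+\mu)^2$ if $\mu\geq1$.
\end{lemma}
\begin{proof}
Adding a constant to $\chi$ does not change $g_\chi$, so suppose that $\chi(j)=0$. With $\chi_+=\E[\chi(Z);Z>j]$ and $\chi_-=\E[\chi(Z);Z<j]$, the definition of $g_\chi$ gives
\begin{align*}
qjb_j\,g_\chi(j)&=\P(Z<j)\chi_+-\P(Z\geq j)\chi_-\,,\\
p(n-j)b_j\,g_\chi(j+1)&=\P(Z\leq j)\chi_+-\P(Z>j)\chi_-\,.
\end{align*}
For $\chi(k)=k-j$ we have $g_\chi\equiv1$, and so
\begin{equation}\label{eq:AB}
qjb_j=\P(Z<j)A_j+\P(Z\geq j)B_j\,,\qquad p(n-j)b_j=\P(Z\leq j)A_j+\P(Z>j)B_j\,.
\end{equation}
Putting $g_\chi(j+1)-g_\chi(j)$ over a common denominator and using \eqref{eq:AB}, we obtain
\[
\Delta g_\chi(j)=\frac{B_j\chi_++A_j\chi_-}{pq\,j(n-j)b_j}=w_j\E\chi(V_j)\,,\quad\text{where}\quad w_j=\frac{\P(Z<j)A_j+\P(Z>j)B_j}{pq\,j(n-j)b_j}\,.
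\]
For $\chi(k)=k^2-j^2$, the solution of \eqref{eq:Stein} is $g_\chi(k)=k+\mu-p$. Hence $w_j\Var V_j=1$, and \eqref{eq:Increment} follows.

The numerator of $w_j$ is at most either expression in \eqref{eq:AB}, so $\Var V_j\geq\max\{qj,p(n-j)\}\geq npq$. If $j>\mu$, then $A_j\geq b_{j+1}$ and $B_j\geq j-\mu$ give $u_j\geq(j-\mu)/(j(j+1))$. If $j<\mu$, then $A_j\geq\mu-j$ and $B_j\geq b_{j-1}$ give $u_j\geq(\mu-j)/\mu^2$.
\end{proof}

We can now prove Theorem \ref{thm:Criterion}. Taking expectations in \eqref{eq:Stein} gives
\[
\E\psi(Z)-\E\psi(W)=npq\left(\E g(W^+)-\E g(W^\star)\right)\,,
\]
so the criterion is sufficient by \eqref{eq:Basic}.

Conversely, suppose that $\Delta g(j)<0$. Let $b_*=\min\{b_{j-1},b_j,b_{j+1}\}$ and $0<\eta\leq b_*$, and give $W$ the mass function
\[
f_k=b_k+\eta\left(\mathbf{1}_{\{k=j\}}-\P(V_j=k)\right)\,.
\]
Then $\E W=\mu$. The ratio $f_k/b_k$ exceeds $1$ at $j$, and on each side of $j$ it is a constant in $[0,1]$. Thus
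\[
\P(W^+=k)-\P(W^\star=k)=\frac{kb_k}{\mu}\left(\frac{f_{k-1}}{b_{k-1}}-\frac{f_k}{b_k}\right)
\]
is negative at $j$, positive at $j+1$ and zero elsewhere, so that $W^\star\st W^+$. By data processing, $D(S_W\|S_Z)\leq D(W\|Z)\leq\sum_k(f_k-b_k)^2/b_k\leq3\eta^2/b_*$. Now \eqref{eq:Basic} and Lemma \ref{lem:Increment} give
\begin{equation}\label{eq:Gain}
H(S_W)-H(S_Z)\geq\eta\,npq\,|\Delta g(j)|-\frac{3\eta^2}{b_*}\,,
\end{equation}
which is positive for small $\eta$.

Finally, given any $W$ with $W^\star\st W^+$, let $(X_1,\ldots,X_n)$ be the indicator vector of a uniformly chosen subset of size $W$. Conditionally on $X_i=1$ the other coordinates form a uniform subset whose size is distributed as $W^\star-1$. Conditionally on $X_i=0$ the same holds with $W^+-1$. The average of an increasing function over subsets of a given size increases with that size, and \eqref{eq:NR} follows. This proves Theorem \ref{thm:Criterion}.

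\subsection{Proof of Theorem \ref{thm:Main}}

We first show that $g$ is increasing, by comparing $\psi$ with a convex rate function. We then use a quantitative form of this fact to treat indicators with unequal means.

In Lemmas \ref{lem:Local}--\ref{lem:Monotone}, limits are taken along an arbitrary sequence of pairs $(n,p)$ satisfying (A) or (B), with $Q$ and $\varepsilon$ fixed and $\mu\to\infty$. The arguments $x$, $k$ and $j$ may vary along this sequence. Since the sequences are arbitrary, each estimate holds uniformly over any range of arguments on which its hypotheses hold uniformly.

Put $\sigma^2=\E\xi^2-pm^2$, which lies between $\Var\xi$ and $\E\xi^2$, and define
\[
\Lambda(\theta)=n\log(q+pM(\theta))\,,\qquad I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}\,,\qquad\phi(k)=I(km)\,.
\]
The function $\Lambda$ is strictly convex where it is finite, and $\P(\xi>m)>0$. Hence $\phi$ is convex on the real interval $[0,n]$ and differentiable on $(0,n]$, with $\phi(\mu)=\phi'(\mu)=0$. Note also that $\phi\geq0$ and $\phi(0)=\psi(0)\leq\mu/q$.

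We will use the following observation. Let $Y_1,\ldots,Y_n$ be independent with any common mass function $\varrho$, let $T$ be their sum, and let $K_a$ be the number of them equal to $a$. Then
\begin{equation}\label{eq:Count}
\E[K_a;T=z]=n\varrho(a)\varrho^{*(n-1)}(z-a)\,.
\end{equation}

The next lemma uses classical methods: exponential tilting, and Neveu's proof \cite{n63} of the Chung--Erd\H{o}s ratio limit theorem. We give details because $p$ may tend to zero, and because a tilted distribution with the required mean may not exist.

\begin{lemma}\label{lem:Local}
\leavevmode
\begin{itemize}
\item[(a)] If $x/\mu\to m$, then $I''(x)\sim1/(\sigma^2\mu)$ and, for integer $x$, $\nu(x)\sim e^{-I(x)}/\sqrt{2\pi\sigma^2\mu}$.
\item[(b)] Let $k\leq n$, $\liminf k/\mu>0$ and $x/k\to m$. Then $I'(km)=O(k)$ and, for integer $x$,
\[
\log\frac{\nu(x)}{\nu(x+1)}=I'(km)+o(1)\,.
\]
If $\xi$ is bounded, then also $I''(x)\asymp1/k$.
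\end{itemize}
\end{lemma}
\begin{proof}
Fix a finite set $F$ of positive values of $\xi$ with greatest common divisor $1$ and largest element $r>m$. If $\xi$ is bounded, we take $r$ to be its largest value. When $M(\theta)<\infty$, put
\[
Q_\theta(a)=\frac{Q(a)e^{\theta a}}{M(\theta)}\,,\qquad q_\theta=1-p_\theta=\frac{q}{q+pM(\theta)}\,,\qquad\rho_\theta=q_\theta\delta_0+p_\theta Q_\theta\,,\qquad\nu_\theta=\rho_\theta^{*n}\,,
\]
and let $m_\theta$ be the mean of $Q_\theta$. Then
\begin{equation}\label{eq:Tilt}
\nu(x)=e^{\Lambda(\theta)-\theta x}\nu_\theta(x)\,.
\end{equation}

\emph{Part (a), and part (b) for bounded $\xi$.} We choose $\theta$ so that $\nu_\theta$ has mean $x$, that is, $x=\Lambda'(\theta)=np_\theta m_\theta$. Then $I'(x)=\theta$ and $I''(x)=1/v$, where $v=\Lambda''(\theta)$ is the variance of $\nu_\theta$.

In (a), we have $\Lambda'(0)=\mu m$, and $\Lambda''(t)\sim\sigma^2\mu$ whenever $t\to0$. So $\theta$ exists, $\theta\to0$ and $v\sim\sigma^2\mu$. In (b), $\theta$ exists because $0<x<nr$. It is bounded below, since $x\leq\mu M'(\theta)/q$ and $M'(t)\to0$ as $t\to-\infty$. Also, $q_\theta$ is bounded away from zero. Indeed, $q_\theta\geq q/M(1)$ if $\theta\leq1$, while if $\theta>1$ then $p_\theta\leq x/(nm_1)\leq(m+o(1))/m_1$, and $m_1>m$.

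In both cases, therefore, $q_\theta$, $Q_\theta(r)$ and the first three moments of $Q_\theta$ are of order $1$. Since $v$ lies between $np_\theta q_\theta$ and $np_\theta$ times the second moment of $Q_\theta$, we have $v\asymp np_\theta\asymp x$. This proves the claims about $I''$. Integrating $I''$ in case (b) gives $I'(x)=I'(km)+o(1)$ and, as $I'(\mu m)=0$, also $I'(km)=O(k)$.

For $a\in F$ we have $np_\theta Q_\theta(a)=\mu Q(a)e^{\theta a}q_\theta/q\geq c\mu$, and in addition $np_\theta Q_\theta(r)\geq cv$. The characteristic function of $\rho_\theta$ satisfies $|\widehat\rho_\theta(t)|^2\leq1-2p_\theta q_\theta\sum_aQ_\theta(a)(1-\cos at)$, and $\sum_{a\in F}(1-\cos at)\geq ct^2$ on $[-\pi,\pi]$. Hence
\[
|\widehat\nu_\theta(t)|\leq\exp\left\{-c\mu t^2-cv(1-\cos rt)\right\}\,,\qquad|t|\leq\pi\,.
\]
In the Fourier inversion formula, the range $\pi/r\leq|t|\leq\pi$ thus contributes $O(e^{-c\mu}v^{-1/2})$. On $|t|\leq\pi/r$ the integrand is dominated by $e^{-cvt^2}$. Lyapunov's central limit theorem applies to $\nu_\theta$, since its $n$ summands have total third absolute central moment $O(v)$ and $v\to\infty$. Rescaling $t$ by $\sqrt v$ and using dominated convergence, we find that
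\[
\nu_\theta(x)\sim\nu_\theta(x+1)\sim(2\pi v)^{-1/2}\,.
\]
The remaining claims follow from \eqref{eq:Tilt}.

\emph{Part (b) for unbounded $\xi$.} Here (A) holds. Passing to a subsequence, we may assume that $p\to p_*\in(0,1)$ and $x/n\to y\in(0,m]$. Let $J$ be the Legendre transform of $\log(1-p_*+p_*M)$. The supremum defining $J(y)$ is attained at a unique $\theta$, with $M(\theta)<\infty$, which may be an endpoint of the domain of $M$. We have $J'(y)=\theta$. The convex functions $I(n\,\cdot)/n$ converge uniformly to $J$, so $I'(km)\to\theta$. By \eqref{eq:Tilt}, it remains to show that $\nu_\theta(x+1)\sim\nu_\theta(x)$.

We claim that $\nu_\theta(z)=e^{-o(n)}$ for any integers $z$ with $z/n\to y$. It is equivalent to show that $\nu(z)\geq e^{-nJ(y)-o(n)}$, and for this we may take $p=p_*$, at the cost of a factor $e^{o(n)}$. Fix $0<\delta<1$ and $0<\eta<\delta\min\{y,r-y\}$, and consider $n$ independent terms with law $\rho$. By Cram\'er's theorem (Theorem 2.2.3 of \cite{dz98}), the sum of the first $\lfloor(1-\delta)n\rfloor$ terms is within $\eta n$ of $(1-\delta)ny$ with probability at least $e^{-nJ(y)-o(n)}$. On that event the shortfall from $z$ lies between $cn$ and $(r\delta-c)n$. It is therefore a sum of at most $\delta n$ elements of $F$, all but boundedly many equal to $r$. The remaining terms take these values, and are otherwise zero, with probability at least $e^{-C(\delta n+1)}$, where $C$ does not depend on $\delta$. Letting $\delta\to0$ proves the claim.

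Now take $\varrho=\rho_\theta$ in \eqref{eq:Count}, and let $a\in F\cup\{0\}$. The probability that $K_a/n$ differs from $\rho_\theta(a)$ by a fixed amount is exponentially small in $n$. By the claim, $\E[K_a|T=z]\sim n\rho_\theta(a)$, and so $\nu_\theta(z)\sim\rho_\theta^{*(n-1)}(z-a)$. Applying this to the pairs $(z+a,a)$ and $(z,0)$ gives $\nu_\theta(z+a)\sim\nu_\theta(z)$. Since $1$ is an integer combination of elements of $F$, we conclude that $\nu_\theta(x+1)\sim\nu_\theta(x)$.
\end{proof}

Next we average these estimates over $S_k$.

\begin{lemma}\label{lem:Psi}
\leavevmode
\begin{itemize}
\item[(a)] If $k/\mu\to1$, then $\psi(k)=\phi(k)+\frac12\log(2\pi\sigma^2\mu)+\frac{\Var\xi}{2\sigma^2}+o(1)$.
\item[(b)] If $k<n$ and $\liminf k/\mu>0$, then $\Delta\psi(k)=\phi'(k)+o(1)$.
\item[(c)] If $k/\mu\to0$, then $\Delta\psi(k)\to-\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a) and (b), consider the event that $|S_k-km|\leq k^{2/3}$ and $\xi_{k+1}\leq k^{2/3}$. Its complement has probability $O(e^{-ck^{1/3}})$, as $\xi$ has an exponential moment. On the event itself, Lemma \ref{lem:Local} gives, uniformly,
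\[
-\log\nu(S_k)=\phi(k)+\frac12\log(2\pi\sigma^2\mu)+I'(km)(S_k-km)+(1+o(1))\frac{(S_k-km)^2}{2\sigma^2\mu}+o(1)
\]
in case (a), and
\[
\log\nu(S_k)-\log\nu(S_{k+1})=\xi_{k+1}\left(I'(km)+o(1)\right)
\]
in case (b). By \eqref{eq:Crude} and Lemma \ref{lem:Local}, every term here has $L^2$ norm at most polynomial in $k$. The complement therefore contributes $o(1)$ to each expectation, and (a) and (b) follow.

For (c), take $\varrho=\rho$ in \eqref{eq:Count}, and let $a\geq1$. We have $K_a\leq x+1$ when $T=x+a$, and $K_0\geq n-x$ when $T=x$. Hence
\[
(x+1)\nu(x+a)\geq\E[K_a;T=x+a]=\frac{\rho(a)}{\rho(0)}\E[K_0;T=x]\geq pQ(a)(n-x)\nu(x)\,.
\]
On the event $S_k\leq n/2$ it follows that
\[
\log\frac{\nu(S_k)}{\nu(S_{k+1})}\leq\mathbf{1}_{\{\xi_{k+1}\geq1\}}\log\frac{2(S_k+1)}{\mu Q(\xi_{k+1})}\,.
\]
The complementary event has probability at most $M(t)^ke^{-tn/2}\leq e^{-c\mu}$ for a small fixed $t>0$, and there the right-hand side is non-negative. By \eqref{eq:Crude} and Jensen's inequality,
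\[
\Delta\psi(k)\leq\P(\xi\geq1)\log\frac{2(km+1)}{\mu}+H(\xi)+o(1)\to-\infty\,.\qedhere
\]
\end{proof}

The function $\psi$ need not be convex, as we will see in Section \ref{sec:Convex}. Lemma \ref{lem:Psi} is nevertheless enough to control $g$.

\begin{lemma}\label{lem:Monotone}
\leavevmode
\begin{itemize}
\item[(a)] If $j/\mu\to1$, then $\Delta g(j)\sim m^2/(2\sigma^2\mu)$.
\item[(b)] There are $c_0,\mu_1>0$, depending only on $Q$ and $\varepsilon$, such that $\Delta g(j)\geq c_0/(\mu+j)$ whenever $\mu\geq\mu_1$ and $1\leq j\leq n-1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $b_{j\pm1}=e^{-o(\mu)}$, and so $\P(V_j=k)\leq e^{o(\mu)}b_k$ uniformly in $k$. By Chernoff's bound for $Z$, we may let $\delta\to0$ so slowly that $|j-\mu|\leq\delta\mu$ and
\[
\E\left[(\mu+V_j)^2;|V_j-\mu|>\delta\mu\right]\to0\,.
\]
Uniformly for $|k-\mu|\leq\delta\mu$, Lemmas \ref{lem:Local}(a) and \ref{lem:Psi}(a) give
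\[
\psi(k)-\psi(j)=\phi'(j)(k-j)+(1+o(1))\frac{m^2}{2\sigma^2\mu}(k-j)^2+o(1)\,,
\]
where $\phi'(j)=o(1)$. Using \eqref{eq:Crude} outside this range, together with $\E V_j=j$, we obtain
\[
\E\psi(V_j)-\psi(j)=(1+o(1))\frac{m^2}{2\sigma^2\mu}\Var V_j+o(1)\,.
\]
Since $\Var V_j\geq\mu q$, the result follows from \eqref{eq:Increment}.

(b) It suffices to show that $\liminf(\mu+j)\Delta g(j)>0$ along every sequence on which $j/\mu\to\alpha\in[0,\infty]$. Part (a) covers $\alpha=1$. For $\alpha\neq1$, by Lemma \ref{lem:Increment} we need only show that $\liminf(R_j-L_j)>0$.

If $\alpha=0$, then Lemma \ref{lem:Psi}(c) gives $L_j\to-\infty$, and eventually $\psi(j)\leq\psi(0)\leq\mu/q$. As $\psi\geq0$, we have $R_j\geq-\psi(j)/A_j\geq-\mu/(q(\mu-j))$, which is bounded below.

Now let $\alpha>0$. If $s\leq n-1$ is real and $\liminf s/\mu>0$, then $\phi'(s)\geq-\phi(0)/s$ is bounded below. Lemma \ref{lem:Psi}(b), (c) and the convexity of $\phi$ therefore give
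\begin{equation}\label{eq:Slopes}
\max_{k\leq s}\Delta\psi(k)\leq\phi'(s)+o(1)\quad\text{and}\quad\min_{k\geq s}\Delta\psi(k)\geq\phi'(s)-o(1)\,.
\end{equation}
Taking $s=j$ shows that $L_j-o(1)\leq\phi'(j)\leq R_j+o(1)$. To obtain a gap, we choose $s$ between $\mu$ and $j$ such that
\[
|s-\mu|\geq c(\mu+j)\quad\text{and}\quad|\phi'(s)-\phi'(j)|\geq c\,.
\]
If $\alpha<\infty$, take $s=(1\pm\delta)\mu$, where $0<2\delta<|\alpha-1|$ and $\delta$ is so small that eventually $\phi''\geq c/\mu$ within $2\delta\mu$ of $\mu$. This is possible by Lemma \ref{lem:Local}(a). If $\alpha=\infty$, then $p\to0$, so $\xi$ is bounded and $s=j/2$ will do by Lemma \ref{lem:Local}(b).

We have $A_j,B_j\leq\mu+j$, and $Z/\mu\to1$ in probability. The indices $k$ between $\mu$ and $s$ therefore carry total weight at least $c$, in $L_j$ if $\alpha>1$ and in $R_j$ if $\alpha<1$. Applying \eqref{eq:Slopes} at $s$ for these indices, and at $j$ for the others, gives $L_j\leq\phi'(j)-c+o(1)$ in the first case and $R_j\geq\phi'(j)+c-o(1)$ in the second.
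\end{proof}

For $W$ with $W^\star\st W^+$, the entropy inequality now follows from Theorem \ref{thm:Criterion}. However, negatively related indicators with unequal means need not satisfy this ordering (see Section \ref{sec:Unequal}), so one more step is needed. We use a symmetrisation familiar from binomial approximation \cite{e91,s96}.

Let $W=X_1+\cdots+X_n$ be as in Theorem \ref{thm:Main}, with $\mu\geq\mu_1$. Put $p_i=\E X_i$, $W_i=W-X_i$ and, for $i\neq j$, $G_{ij}=\Delta g(W-X_i-X_j+1)$. Define
\[
\gamma_j=-\Cov\big(X_j,g(W_j+1)\big)\quad\text{and}\quad d=\sum_i(p_i-p)^2=\frac1n\sum_{i<j}(p_i-p_j)^2\,.
\]
Since $g$ is increasing, $\gamma_j\geq0$. Using \eqref{eq:Stein} and $g(W_i+1)-g(W_j+1)=(X_j-X_i)G_{ij}$, we have
\begin{align}
\E\psi(Z)-\E\psi(W)&=\sum_i\E[(p-X_i)g(W_i+1)]\nonumber\\
&=\sum_j\gamma_j+\frac1n\sum_{i<j}(p_j-p_i)\E[(X_j-X_i)G_{ij}]\nonumber\\
&=\sum_j\gamma_j+\frac1n\sum_{i<j}(p_j-p_i)^2\E G_{ij}+\frac1n\sum_{i\neq j}(p_j-p_i)\Cov(X_j,G_{ij})\,.\label{eq:Three}
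\end{align}
By Lemma \ref{lem:Monotone}(b) and Jensen's inequality, the second term in \eqref{eq:Three} is at least $c_0d/(2\mu+1)$. The following lemma shows that the first two terms dominate the third.

\begin{lemma}\label{lem:Cov}
For each $\eta>0$, if $\mu$ is large enough in terms of $Q$, $\varepsilon$ and $\eta$, then $|\Cov(X_j,G_{ij})|\leq\eta\sqrt{\gamma_j/\mu}$ for all such $W$ and all $i\neq j$.
\end{lemma}
\begin{proof}
We may assume that $p_j>0$. By \eqref{eq:NR} and Strassen's theorem (Theorem 6.B.1 of \cite{ss07}), there is a vector $(\widetilde X_l)_{l\neq j}$, distributed as $(X_l)_{l\neq j}$ given $X_j=1$, with $\widetilde X_l\leq X_l$ for every $l$. We mark functions of this vector with a tilde, and let $\mathcal{E}$ be the event that the two vectors differ. On $\mathcal{E}$ we have $\widetilde W_j<W_j$, so
\[
\gamma_j=p_j\E\left[g(W_j+1)-g(\widetilde W_j+1)\right]\geq c_0p_j\E\left[\frac{\mathbf{1}_{\mathcal{E}}}{\mu+\widetilde W_j+1}\right]\,.
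\]
Put $U=G_{ij}-m^2/(2\sigma^2\mu)$. Then $\Cov(X_j,G_{ij})=p_j\E[\widetilde U;\mathcal{E}]-p_j\E[U;\mathcal{E}]$. We apply the Cauchy--Schwarz inequality to each term, with weight $\mu+\widetilde W_j+1$. For the first we use that $p_j\E\widetilde f\leq\E f$ for any non-negative function $f$ of $(X_l)_{l\neq j}$, and for the second that $\widetilde W_j\leq W$. This gives
\begin{equation}\label{eq:CS}
|\Cov(X_j,G_{ij})|\leq2\left(\frac{\gamma_j}{c_0}\,\E\left[(\mu+W+1)U^2\right]\right)^{1/2}\,.
\end{equation}

On the event $|W-\mu|\leq\mu^{2/3}$ we have $U=o(1/\mu)$ uniformly, by Lemma \ref{lem:Monotone}(a). In general $|U|\leq C(\mu+W)^2$. This follows from \eqref{eq:Crude} and \eqref{eq:Increment}, because $V_k\st(Z|Z>k)\st k+1+Z$. Sums of negatively related indicators satisfy the Poisson Chernoff bounds (Corollary 2.9 of \cite{d16}), which give
\[
\P(|W-\mu|\geq t)\leq2\exp\left\{-\frac{t^2}{2\mu+t}\right\}\,,\qquad t>0\,.
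\]
Hence the expectation in \eqref{eq:CS} is $o(1/\mu)$, uniformly in $W$, $i$ and $j$.
\end{proof}

By Lemma \ref{lem:Cov}, the absolute value of the third term in \eqref{eq:Three} is at most
\[
\frac{\eta}{2n}\sum_{i\neq j}\left(\gamma_j+\frac{(p_j-p_i)^2}{\mu}\right)\leq\frac\eta2\sum_j\gamma_j+\frac{\eta d}{\mu}\,.
\]
Choosing $\eta$ small, we have $\E\psi(Z)-\E\psi(W)\geq\frac12\sum_j\gamma_j+cd/\mu$ for all large $\mu$. By Lemma \ref{lem:Monotone}(b), the function $g(k)-c_0k/(2n)$ is increasing, so $\gamma_j\geq-\frac{c_0}{2n}\Cov(X_j,W_j)$. Since $\mu\leq n$ and
\[
\Var Z-\Var W=d-\sum_j\Cov(X_j,W_j)\geq0\,,
\]
the bound \eqref{eq:Main} follows from \eqref{eq:Basic}. This proves Theorem \ref{thm:Main}.

\subsection{Proof of Theorem \ref{thm:Sharp}}

For (a)--(c) it suffices, by Theorem \ref{thm:Criterion}, to show that $g$ is not increasing. In each case the reason is that large summands make very large values of $S_Z$ comparatively likely. Constants may now depend on $Q$, and on the fixed $p$ or $\mu$. We use the standard bound
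\begin{equation}\label{eq:Gauss}
H(X)\leq\frac12\log\left(2\pi e\left(\Var X+\frac1{12}\right)\right)
\end{equation}
for integer-valued $X$. We also note that, if $1\leq l<n$ and $k_0$ is a mode of $\Bin(n-l,p)$, then $k_0=p(n-l)+O(1)$ and
\begin{equation}\label{eq:Split}
\nu(S_n)\geq\rho^{*(n-l)}(S_{k_0})\,\rho^{*l}(S_n-S_{k_0})\geq\frac1n\,Q^{*k_0}(S_{k_0})\,\rho^{*l}(S_n-S_{k_0})\,.
\end{equation}
Here $-\E\log Q^{*k_0}(S_{k_0})=H(S_{k_0})=O(\log n)$.

\medskip
\noindent\emph{Part (a).} Put $t_i=1/i!$ for $i\geq1$. Choose integers $3\leq x_1<x_2<\cdots$ such that
\[
h(x_i)\leq\frac{t_ix_i}{2}\,,\qquad x_i\geq t_i^{-4}\,,\qquad\sum_ix_i^2e^{-t_ix_i/2}\leq\frac14\,.
\]
Let $Q(x_i)=e^{-t_ix_i}$, and divide the remaining mass equally between $1$ and $2$. Then $\E e^{h(\xi)}$ and $\E\xi^2$ are finite, and $m<2$. Fix $p$, take $n=\lceil x_i/(qm)\rceil$, and let $i\to\infty$. Note that $x_i=qmn+O(1)$ and $t_i\geq cn^{-1/4}$.

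We first bound $g(n)$ from above, using \eqref{eq:Split} with $l=\lceil t_in\rceil$. The random variable $U=S_n-S_{k_0}-x_i$ has mean $mpl+O(1)$ and variance $O(n)$. Since $0<mp<2$, it lies in $[0,2(l-1)]$ outside an event of probability $O(n/l^2)=O(t_i^2)$. When it does, $U$ is a sum of $l-1$ elements of $\{0,1,2\}$, and so $\rho^{*l}(x_i+U)\geq e^{-t_ix_i-Cl}$. By \eqref{eq:Pointwise} we have $\|\log\nu(S_n)\|_2=O(n)$, so the exceptional event contributes $O(t_in)$ to $\psi(n)$. Thus $\psi(n)=O(t_in)$ and
\[
g(n)\leq\frac{\psi(n)}{nq}\leq Ct_i\,.
\]

Next we bound $g(k)$ from below, where $k=\lceil(p+q/2)n\rceil$. The ratios $b_{j+1}/b_j$ are at most $1-c$ for $j\geq k$. So, conditionally on $Z\geq k$, the law of large numbers places $S_Z$ in
\[
\mathcal{I}=\left[(p+q/3)mn,\,(p+2q/3)mn\right]
\]
with probability tending to $1$. To bound $\nu(\mathcal{I})$, suppose that independent $Y_1,\ldots,Y_n$ with law $\rho$ have their sum in $\mathcal{I}$. If one of them is at least $x_i$, then the others sum to at most $(p-q/3)mn+O(1)$. This has probability at most $ne^{-cn}$, by Chernoff's bound for the lower tail of a sum of non-negative terms. Otherwise all are less than $x_i$. With $t=t_{i-1}/2$, our choice of the $x_j$ gives
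\[
\E\left[e^{tY_1};Y_1<x_i\right]\leq1+tpm+t^2\,\E\left[Y_1^2e^{tY_1};Y_1<x_i\right]\leq e^{tpm+Ct^2}\,,
\]
so this second possibility has probability at most $\exp\{-tqmn/3+Cnt^2\}$. Hence $\nu(\mathcal{I})\leq e^{-ct_{i-1}n}$ for large $i$, and
\[
\E[\psi(Z)|Z\geq k]=\E[-\log\nu(S_Z)|Z\geq k]\geq ct_{i-1}n\,.
\]
Since $\E\psi(Z)=O(\log n)$ by \eqref{eq:Gauss}, we obtain $g(k)\geq ct_{i-1}=c\,i\,t_i$. This exceeds $g(n)$ for all large $i$.

\medskip
\noindent\emph{Part (b).} Here $\rho(x)\geq pq\,e^{-\beta\sqrt x}$ for all $x\geq0$. Taking $l=1$ in \eqref{eq:Split} gives $\psi(n)=O(\sqrt n)$, and so $g(n)\leq C/\sqrt n$.

Let $k=\lceil\mu+s\sqrt n\rceil$, where $s$ is a large constant. In what follows, $c$ and $C$ do not depend on $s$. Gnedenko's local limit theorem (Chapter VII of \cite{p75}) gives
\[
\sqrt n\,\nu(x)\leq Ce^{-c(x-\mu m)^2/n}+o(1)
\]
uniformly in $x$. By Chebyshev's inequality, $S_k\geq\mu m+sm\sqrt n/2$ with probability at least $1/2$, and the same is then true of $S_j$ for all $j\geq k$. For large $n$ it follows that $\psi(j)\geq\frac12\log n+cs^2-C$ for all $j\geq k$. Also, $\E\psi(Z)\leq\frac12\log n+C$ by \eqref{eq:Gauss}, and $\E[Z|Z\geq k]-\mu\leq2s\sqrt n$ for large $n$ by the central limit theorem and uniform integrability. Therefore
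\[
g(k)\geq\frac{cs^2-C}{2s\sqrt n}\,.
\]
For a suitable $s$, this exceeds $g(n)$ for all large $n$.

\medskip
\noindent\emph{Part (c).} Fix $\mu$, let $N\sim\Po(\mu)$, and define $\nu_\infty$, $\psi_\infty$ and $g_\infty$ with $N$ in place of $Z$. As $n\to\infty$ we have $b_k\to\P(N=k)$, with $b_k\leq\mu^k/k!$, and so $\nu\to\nu_\infty$ pointwise. Dominated convergence, using first \eqref{eq:Pointwise} and then \eqref{eq:Crude}, shows that for any $Q$ and each $k$,
\begin{equation}\label{eq:Limit}
\psi(k)\to\psi_\infty(k)\,,\qquad g(k)\to g_\infty(k)\,,\qquad H(S_Z)\to H(S_N)\,.
\end{equation}
So it is enough to show that $g_\infty$ is not increasing.

We have $\nu_\infty(x)=e^{\mu(M(\tau)-1)-\tau x}\bar\nu(x)$, where $\bar\nu$ is compound Poisson with rate $\mu M(\tau)$ and summand distribution $Q_\tau(x)=Q(x)e^{\tau x}/M(\tau)$. Writing $\bar\psi(k)=-\E\log\bar\nu(S_k)$, we obtain
\[
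g_\infty(k)=\tau m+\frac{\E[\bar\psi(N)|N\geq k]-\E\bar\psi(N)}{\E[N|N\geq k]-\mu}\,.
\]
Since $S_k\to\infty$ almost surely and $\bar\nu(x)\to0$ as $x\to\infty$, Fatou's lemma gives $\bar\psi(k)\to\infty$. Thus $g_\infty(k)>\tau m$ for all large $k$. We finish by showing that $\liminf g_\infty(k)\leq\tau m$.

As $Q_\tau$ has no exponential moment, there is a sequence of integers $\ell\to\infty$ along which $\eta_\ell=-\ell^{-1}\log Q_\tau(\ell)\to0$. The support of $\bar\nu$ contains all large integers, and is generated additively by a finite set of positive values of $\xi$. So, for large $\ell$, each $x$ in this support is a sum of at most $x/\ell$ terms equal to $\ell$ and at most $2\ell$ terms from that finite set. There are at most $x$ terms in all. The probability of this one representation gives
\[
-\log\bar\nu(x)\leq\eta_\ell x+C\left(\frac x\ell+\ell\right)\log(2+x)\,.
\]
By Jensen's inequality, $\E[S_k\log(2+S_k)]\leq\E S_k\log(2+\E S_k^2/\E S_k)$ for $k\geq1$, and so
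\[
\bar\psi(k)\leq\eta_\ell mk+C\left(\frac k\ell+\ell\right)\log(2+k)\,.
\]
Given $N\geq\ell^2$, the overshoot $N-\ell^2$ is stochastically dominated by a fixed geometric random variable for all large $\ell$. Hence $g_\infty(\ell^2)\leq\tau m+O(\eta_\ell+\ell^{-1}\log\ell)$, as required.

\medskip
\noindent\emph{Part (d).} Let $W$ be uniform on $\{n-1,n\}$. Then $\E W=np$ and $W^+=n$, so $W$ is a sum of negatively related indicators by Theorem \ref{thm:Criterion}. Since $(S_k-k)/2\sim\Bin(k,1/2)$, the parity of $S_k$ is that of $k$, and
\[
H(S_W)=\log2+\frac12\log\frac{\pi en}{2}+o(1)\,.
\]
The probability that $n-Z$ is odd tends to $(1-e^{-1})/2$, so the parity of $S_Z$ has entropy at most $\log2-c$ for large $n$. Given this parity, $\lfloor S_Z/2\rfloor$ has variance $n/4+O(1)$. By \eqref{eq:Gauss}, $H(S_Z)\leq H(S_W)-c+o(1)$. This proves Theorem \ref{thm:Sharp}.

\section{Concluding remarks and extensions}\label{sec:Conc}

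For fixed $p$ and large $n$, an exponential moment is the weakest moment condition that guarantees $\ME(n,p)$. We have not shown that it is necessary for each individual $Q$, and our proof gives no explicit value for $\mu_0$. We close with the Poisson limit, and with two examples which clarify the relation between our argument and earlier ones.

\subsection{Compound Poisson distributions}

For bounded summands and large means, the next result removes the log-concavity assumption from the bound for negatively related indicators in Corollary 2.4 of \cite{d16}. It also shows that an exponential moment is not enough in this setting.

\begin{theorem}\label{thm:Poisson}
Let $N\sim\Po(\mu)$.
\begin{itemize}
\item[(a)] If $\xi$ is bounded and $\mu$ is large enough in terms of $Q$, then $H(S_W)\leq H(S_N)$ for every finite sum $W$ of negatively related indicators with mean $\mu$.
\item[(b)] If $\xi$ is as in Theorem \ref{thm:Sharp}(c), then for every $\mu>0$ there is such a $W$ with $H(S_W)>H(S_N)$. This includes every $\xi$ with finite variance and no exponential moment.
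\end{itemize}
\end{theorem}
\begin{proof}
Appending indicators which are identically zero preserves \eqref{eq:NR}. For (a), we may therefore apply case (B) of Theorem \ref{thm:Main} with $\varepsilon=1/2$ and any large $n$, and then use \eqref{eq:Limit}. For (b), choose $j$ with $\Delta g_\infty(j)<0$. For a small fixed $\eta$, the right-hand side of \eqref{eq:Gain} has a positive limit as $n\to\infty$, while $H(S_Z)\to H(S_N)$. The last statement is the case $\tau=0$.
\end{proof}

\subsection{The convex order}\label{sec:Convex}

Write $W\cx Z$ if $\E f(W)\leq\E f(Z)$ for all convex $f$. When $S_Z$ is log-concave, this ordering alone gives $H(S_W)\leq H(S_Z)$, as shown in \cite{y09}. That is no longer so under the assumptions of Theorem \ref{thm:Main}.

\begin{theorem}\label{thm:Convex}
Let $\xi$ be uniform on $\{2,3\}$ and fix $p\in(0,1)$. For all large $n$, $\ME(n,p)$ holds, but there is a random variable $W$ on $\{0,\ldots,n\}$ with $W\cx Z$ and $H(S_W)>H(S_Z)$.
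\end{theorem}
\begin{proof}
The first claim is a case of Theorem \ref{thm:Main}. For $2\leq x\leq6$, the largest number of summands with total $x$ is $\lfloor x/2\rfloor$, so $\nu(x)/\nu(0)\asymp n^{\lfloor x/2\rfloor}$. Since $\E\lfloor S_1/2\rfloor=1$ and $\E\lfloor S_2/2\rfloor=9/4$,
\[
2\psi(1)-\psi(0)-\psi(2)=\frac14\log n+O(1)\,,
\]
which is positive for large $n$. Obtain $W$ from $Z$ by moving mass $\eta$ from each of $0$ and $2$ to $1$. Then $W\cx Z$, and $\E\psi(W)-\E\psi(Z)$ is a positive multiple of $\eta$. As $D(S_W\|S_Z)=O(\eta^2)$ for fixed $n$, the result follows from \eqref{eq:Basic} for small $\eta$.
\end{proof}

\subsection{Indicators with unequal means}\label{sec:Unequal}

It is stated in Section 2.2 of \cite{d26} that $W^\star\st W^+$ for every sum of negatively related indicators. The argument given there is valid when the indicators have equal means, but the statement can fail otherwise. This is why we needed Lemma \ref{lem:Cov}.

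To see this, take $n=4$, and let the joint distribution be invariant under swapping $X_1$ with $X_2$ and under swapping $X_3$ with $X_4$. It is then specified by the following table.
\[
\begin{array}{c|ccccccc}
(X_1+X_2,X_3+X_4)&(1,0)&(0,1)&(2,0)&(1,1)&(0,2)&(2,1)&(1,2)\\\hline
539\times\text{probability}&120&60&14&140&25&120&60
\end{array}
\]
The conditional distributions given $X_1$ are as follows.
\[
\begin{array}{c|cccccc}
(X_2,X_3+X_4)&(0,0)&(1,0)&(0,1)&(1,1)&(0,2)&(1,2)\\\hline
147\times\text{probability given }X_1=1&30&7&35&60&15&0\\
147\times\text{probability given }X_1=0&0&36&36&42&15&18
\end{array}
\]
The second row is obtained from the first by moving mass upwards from $(0,0)$ and $(1,1)$, so \eqref{eq:NR} holds for $i=1$. It holds for the other indices by symmetry, since $(1-X_3,1-X_4,1-X_1,1-X_2)$ has the same distribution as $(X_1,X_2,X_3,X_4)$. However, $\E W=2$ and
\[
\P(W^\star\geq3)=\frac{270}{539}>\frac{269}{539}=\P(W^+\geq3)\,.
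\]

The entropy theorems of \cite{d26} remain true, because they need only that $W\cx Z$. For negatively related indicators this follows by replacing them one at a time with independent copies, as in \cite{ddr01}, and then applying Hoeffding's comparison \cite{h56} with the binomial distribution.

\end{document}
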